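# Dimension-Free Magnification Control in Rank Relaxing Neural Gas on Smooth Closed Data Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing schemes for controlling the magnification of the neural gas need the intrinsic dimension of the data, and their laws rest on formal continuum arguments. We extend the winner relaxing term of Claussen and Villmann to all neurons and choose its rank profile so that the dimension cancels. The resulting rule uses no estimate of the density, the dimension or the data manifold. Let $P$ be a smooth positive density on a closed connected submanifold of dimension at least two, and let $0<\alpha\le2$. We prove that the online algorithm, started from data samples, brings the distribution of its $N$ weights arbitrarily close to the normalized density $P^\alpha$. The result is asymptotic in $N$. It needs a wide neighborhood, such as $\lambda=N/(\ln N)^2$, small learning rates, and a long but finite training period. On a flat torus of dimension at least two, starting from a grid, we obtain in the same regime information optimal coding: for $\alpha=1$ all winning probabilities become nearly equal, and the entropy comes arbitrarily close to $\ln N$.

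## 1 Introduction

A neural vector quantizer represents a data density $P$ by weight vectors, whose density typically follows a law $\rho\propto P^\alpha$. The magnification exponent $\alpha$ determines what the code is good for. In dimension $d$, the value $d/(d+2)$ belongs to minimal squared error [4]. The value $1$ belongs to maximal information transfer, and small values emphasize rare stimuli. One would therefore like to prescribe $\alpha$ before seeing the data.

Claussen and Villmann [1] proposed winner relaxing learning for this purpose in the neural gas (NG) [2], because it avoids estimating $P$. As they point out, their control parameter still depends on the intrinsic dimension, which is generally unknown. Their derivation is formal, assumes that the data fill the embedding space, and treats the entropy of the finite map numerically.

We give a rule that needs no knowledge of the dimension and prove its magnification law for the stochastic algorithm with finitely many neurons. The data may lie on an unknown curved manifold, and the weights move freely in the surrounding space. We assume a smooth closed manifold of dimension $d\ge2$, a smooth positive density, $0<\alpha\le2$, wide neighborhoods, small learning rates and finite training time. For a flat torus with grid initialization we also control each individual winning probability. To our knowledge, neither result was available for any rule of NG type.

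## 2 The neural gas on a data manifold

The data manifold $\mathcal M$ has dimension $d\ge2$ and is one of the following:

- **(A)** a smooth compact connected submanifold of $\mathbb R^D$ without boundary;
- **(B)** the flat torus $\mathbb R^d/\mathbb Z^d$. Here the weights also lie in the torus, differences are shortest representatives, and all normal vectors below are zero.

Stimuli $v$ are drawn independently from a smooth density $P>0$ on $\mathcal M$. The rank $k_i$ of the weight $w_i$ is the number of weights strictly closer to $v$. The NG step with learning rate $\epsilon$ and neighborhood range $\lambda$ is
$$\Delta w_i=\epsilon\, e^{-k_i/\lambda}(v-w_i).$$
A stimulus is coded by its nearest weight, the winner. If $p_i$ is the winning probability of neuron $i$, the entropy of the map is $H=-\sum p_i\ln p_i\le\ln N$.

We say that $w_1,\dots,w_N$ *represent* a probability density $\rho$ *with accuracy* $h$ if $\mathcal M$ can be divided into $N$ sets of $\rho$-mass $1/N$, the $i$-th lying within distance $h$ of $w_i$. For deterministic learning rates $\epsilon_n$ put
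$$\delta=\lambda/N,\qquad \ell=\delta^{1/d},\qquad t_n=\delta\ell^2\sum_{k<n}\epsilon_k .$$
Thus $\ell$ is the spatial range of a learning step. The quantities $\ell$ and $t_n$ are used only in the analysis.

## 3 Controlling the magnification without the dimension

Conscience learning [5] equalizes winning probabilities by adding biases to the distances. Biases giving exactly equal probabilities exist [6], but the map is then no longer a nearest neighbor map. See [7] for the difficulties of equiprobabilistic mapping in more than one dimension.

Three schemes for the NG keep the winner rule; they are compared in [3]. Localized learning, adapted from [8], multiplies the exponent $d/(d+2)$ by a chosen factor and needs a density estimate. Concave-convex learning replaces the $2$ in the denominator by a parameter. Winner relaxing learning, which originates in the self-organizing map [9,10], is assigned the exponent $d/((d+2)(1-\kappa))$ in [1]. All three laws are formal and contain $d$. We use none of them.

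### 3.1 The rank relaxing neural gas

Up to a multiple of $v-w_s$, the relaxing term of [1] moves the winner $s$ by $\kappa\sum_je^{-k_j/\lambda}(w_j-w_s)$. So the winner relaxes toward the neurons it has beaten. We let every neuron do this, with a different profile:
$$\Delta w_i=\epsilon\Big[e^{-k_i/\lambda}(v-w_i)+\frac1\lambda\sum_{j:\,k_j>k_i}\gamma(k_j/\lambda)\,(w_j-w_i)\Big],\qquad \gamma(m)=(\alpha m-\alpha-1)e^{-m}.\tag{1}$$
We call this the *rank relaxing neural gas* (RRNG). Once the distances are sorted, the new term costs two cumulative sums. Note that $\gamma=-f'$, where
$$f(m)=(\alpha m-1)e^{-m},\qquad e^{-m}+f(m)=\alpha me^{-m}.\tag{2}$$

Let $\tau_d$ be the volume of the unit ball, $c_d=\Gamma(2+2/d)/(d\tau_d^{2/d})$, and $Q=P^\alpha/\int P^\alpha$. Given a smooth probability density $\rho_0>0$, let $\rho_t$ solve
$$\partial_t\rho+\operatorname{div}(\rho\, u[\rho])=0,\qquad u[\rho]=-c_dP\rho^{-1-2/d}\,\nabla\ln(\rho/P^\alpha)\tag{3}$$
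on $\mathcal M$.

**Theorem 1.** *Let $0<\alpha\le2$ in case (A), or $\alpha\in\mathbb R$ in case (B). There are $C_0,c_0>0$ such that*
$$\|\rho_t/Q-1\|_\infty\le C_0e^{-c_0t}\qquad(t\ge0).\tag{4}$$
*For each $T>0$ there are $C,c,\delta_0>0$, depending only on $\mathcal M,P,\rho_0,\alpha,T$, with the following property. Suppose that*
$$\delta\le\delta_0,\qquad \ln N\le\delta^{-1/2},\qquad 0<\epsilon_n\le N^{-2},$$
*and that the initial weights $x_i\in\mathcal M$ represent $\rho_0$ with accuracy $h\le\delta^{30}$. Then, with probability at least $1-Ce^{-c\sqrt N}$, at every step with $t_n\le T$ the weights of (1) lie within $C\ell^2$ of $\mathcal M$ and represent $\rho_{t_n}$ with accuracy $C\ell$.*

The initialization and the stopping rule can also be chosen without knowing $d$.

**Corollary.** *Let $\mathcal M,P,\alpha$ be as in Theorem 1. Take $N$ independent stimuli as initial weights, $\lambda=N/(\ln N)^2$ and $\epsilon=N^{-2}$. Let $r_n$ be the distance from the $n$-th training stimulus to its $\lceil\lambda\rceil$-th nearest weight. Stop when $\epsilon\delta\sum_nr_n^2$ first exceeds a fixed $\Theta>0$. With probability tending to one as $N\to\infty$, the final weights satisfy*
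$$\Big|\frac1N\sum_i\psi(w_i)-\int_{\mathcal M}\psi\, Q\Big|\le C_1e^{-c_1\Theta}$$
*for all $1$-Lipschitz functions $\psi$. The constants $C_1,c_1>0$ depend only on $\mathcal M,P,\alpha$.*

The proof constructs a moving surface that solves the averaged dynamics to high order and then shows that the weights stay close to it. The use of high order consistency to absorb nonlinear errors goes back to Strang [11].

### 3.2 Derivation of the magnification for RRNG

Let $I(v;p,q)$ be the indicator of $|v-p|<|v-q|$. For a measure $\mu$ of total mass $1/\delta$ put
$$M_\mu(v,r)=\mu(B(v,r)),\qquad m_\mu(v,w)=M_\mu(v,|v-w|),$$
with open balls, and
$$R_\mu(v,w)=\int\gamma(m_\mu(v,y))(y-w)I(v;w,y)\,\mu(dy),$$
$$V[\mu](w)=\frac1\delta\int_{\mathcal M}P(v)\big[e^{-m_\mu(v,w)}(v-w)+R_\mu(v,w)\big]dv.\tag{5}$$
If $\mu$ has mass $1/\lambda$ at each weight, the mean of the step (1) is exactly $\epsilon\delta V[\mu](w_i)$.

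We call a term *negligible* if it is uniformly $O(e^{-c/\delta})$. For any fixed small $r_*>0$, all measures below satisfy $M_\mu(v,r_*)\ge c/\delta$. Cutoffs at distances of order $r_*$ can therefore be inserted or removed at negligible cost. Necessarily $h\ge cN^{-1/d}$, and $\ln N\le\delta^{-1/2}$ by assumption. So negligible terms are smaller than $h\ell^j$ for every fixed $j$, and we usually omit them.

**The relaxing term is a gradient in the stimulus.** Let $r_k(v)$, $k=0,\dots,N-1$, be the ordered distances to the weights. In the absence of ties, direct differentiation gives
$$R_\mu(v,w)=-\nabla_v\,\frac1{2\lambda}\sum_k\gamma(k/\lambda)\big(r_k(v)^2-|v-w|^2\big)_+ .\tag{6}$$
For a smooth measure on a surface the corresponding potential is
$$\Psi_\mu(v,w)=\int_{|v-w|<r<r_*}f(M_\mu(v,r))\,r\,dr .$$
Indeed, its gradient is
$$-f(m_\mu(v,w))(v-w)-\int\gamma(m_\mu(v,y))(y-v)I(v;w,y)\,\mu(dy).$$
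This equals $-R_\mu$, because $f(m)=\int_m^\infty\gamma$.

Write $\Pi_v,\Pi_v^\perp$ for the tangential and normal projections and $\mathbf H$ for the mean curvature vector. Integrating the tangential part of $R_\mu$ by parts gives $V=V_1+V_2+V_3$, with
$$V_1=\frac1\delta\int Pe^{-m_\mu}(v-w)\,dv,\quad V_2=\frac1\delta\int(\nabla P+P\mathbf H)\Psi_\mu\,dv,\quad V_3=\frac1\delta\int P\,\Pi_v^\perp R_\mu\,dv.\tag{7}$$
For discrete $\mu$ this holds up to a small error, which is bounded in the proof of Lemma 5. Thus the rule responds to $\nabla P$ without estimating it. Integration by parts serves a similar purpose in score matching [12].

Now let $\sigma>0$ be a smooth probability density and $z$ a smooth normal field on $\mathcal M$. Put $\iota=\mathrm{id}+\ell^2z$ and $\nu=\delta^{-1}\iota_\#\sigma$, where $\#$ denotes the image measure. We call a field $\mathcal G(\ell,\sigma,z)$ *tame* if, uniformly for small $\ell$ and on $C^\infty$-bounded families with $\sigma$ bounded below:

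- it is bounded in every $C^k$;
- for each $k$ it is Lipschitz in $(\sigma,z)$ from some $C^{k'}$ into $C^k$.

**Lemma 1.** *Up to a negligible term,*
$$V[\nu]\circ\iota=\ell^2\Big(u[\sigma]-\frac P\sigma z+\beta[\sigma]+\ell\,\mathcal G\Big).\tag{8}$$
*Here $\mathcal G$ is tame, and $\beta[\sigma](x)$ is a normal vector depending smoothly on $x$ and $\sigma(x)$.*

*Proof.* For $v\in\mathcal M$ the function $y\mapsto|v-\iota(y)|^2$ has a unique nondegenerate minimum $r_{\min}^2$. The Morse lemma with parameters gives coordinates $\xi_v$, on a neighborhood of fixed size, in which this function is $r_{\min}^2+|\xi_v(y)|^2$. If $\sigma_v$ is the density in these coordinates, then
$$M_\nu(v,r)=\frac1\delta\int_{|\xi|^2<r^2-r_{\min}^2}\sigma_v(\xi)\,d\xi .\tag{9}$$
For fixed $x$, the map $v\mapsto\xi_v(x)$ is a local diffeomorphism, since this is so for $\iota=\mathrm{id}$.

In (5), at $w=\iota(x)$, substitute $\xi_v(x)=\ell a$ and $\xi_v(y)=\ell a'$, and cut off smoothly at a fixed value of $|\xi|$. The Jacobians cancel the factors $1/\delta$. The indicator becomes that of $|a|<|a'|$, and
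$$m_\nu(v,\iota(y))=|a'|^d\int_{|\xi|<1}\sigma_v(\ell|a'|\xi)\,d\xi .$$
The domains of integration no longer depend on $\ell,x,\sigma,z$. The integrands are smooth in $(\ell,x)$ down to $\ell=0$, and in any parameter on which $(\sigma,z)$ depends smoothly. All these derivatives decay like $e^{-c|a|^d}$ in the first term and $e^{-c|a'|^d}$ in the second.

Hence the integral is smooth in the same variables, and each derivative is bounded in terms of finitely many derivatives of $(\sigma,z)$. Apply Taylor's formula in $\ell$, and differentiate along the segment between two pairs $(\sigma,z)$. This shows that the remainder after order $\ell^2$ is $\ell^3$ times a tame field.

To identify the leading terms, write $\mathcal M$ as a graph over $T_x\mathcal M$ and give $v$ the coordinate $\ell a$. The volume element and the squared distances divided by $\ell^2$ differ from their flat values by $O(\ell^2)$. Here and in the next formula, errors carry polynomial factors in the scaled variables. Since $d\ge2$,
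$$M_\nu(v,\ell r)=\tau_dr^d\big(\sigma(x)+\ell a\cdot\nabla\sigma(x)\big)+O(\ell^2).$$
Terms odd in $a$ integrate to zero. With $m=\tau_d\sigma r^d$, the tangential parts of $V_1$ and $V_2$ are, up to $O(\ell^3)$,
$$\frac{\ell^2}{d\sigma(\tau_d\sigma)^{2/d}}\int_0^\infty m^{2/d}e^{-m}\Big(\nabla P-mP\frac{\nabla\sigma}\sigma\Big)dm,\qquad \frac{\ell^2\,\nabla P}{d\sigma(\tau_d\sigma)^{2/d}}\int_0^\infty m^{2/d}f(m)\,dm.\tag{10}$$
By (2) their sum is $\ell^2u[\sigma]$. The tangential part of $V_3$ is $O(\ell^3)$, because $\Pi_v^\perp(\iota(y)-\iota(x))=O(\ell^2)$ and $\Pi_v-\Pi_x=O(\ell)$.

In the normal part, $z$ enters at order $\ell^2$ only through the factor $v-\iota(x)$ of $V_1$, since $z(y)-z(x)=O(\ell)$. It contributes $-\ell^2zP\int e^{-\tau_d\sigma|a|^d}da=-\ell^2zP/\sigma$. The other normal terms of order $\ell^2$ involve only $P(x)$, $\sigma(x)$ and the second fundamental form. They make up $\beta$. ∎

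**Proof of (4).** The ratio $q=\rho/Q$ solves
$$Q\,\partial_tq=c_d\operatorname{div}\big(PQ^{-2/d}q^{-1-2/d}\nabla q\big).$$
The maximum principle keeps $q$ between its initial extremes, so this divergence form equation is uniformly parabolic. By the classical theory [13], it has a global smooth solution with a Hölder bound uniform in time. The Poincaré inequality gives
$$\frac d{dt}\int Q(q-1)^2\le-c\int|\nabla q|^2\le-c'\int Q(q-1)^2 .$$
Interpolation with the Hölder bound gives (4). ∎

Fix $T$ and $L=14(d+2)$. From now on constants may depend on $T$, but not on $N$ or $\ell$.

**Lemma 2.** *For small $\ell$ and $0\le t\le T$ there are $\sigma_t=\rho_t+O(\ell)$ and $z_t$, bounded in every $C^k$, with $\sigma_0=\rho_0$ and $z_0=0$, such that the following holds. The density $\sigma_t$ is transported by the flow $\varphi_t$ of a field $u[\rho_t]+O(\ell)$, with errors measured in any $C^k$. The embeddings $\Phi_t=(\mathrm{id}+\ell^2z_t)\circ\varphi_t$ and the measures $\nu_t=\delta^{-1}\Phi_{t\#}\rho_0$ satisfy, up to a negligible term,*
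$$\partial_t\Phi_t=\ell^{-2}V[\nu_t]\circ\Phi_t+e_t,\qquad\|e_t\|_{C^1}\le C\ell^L.\tag{11}$$

*Proof.* Let $\iota(x)$ move with the velocity $\ell^{-2}V$ from (8). The derivative of the nearest point projection at $\iota(x)$ is $\Pi_x+O(\ell^2)$, so the foot point has velocity $u[\sigma]+\ell\mathcal G_1$. The covariant derivative of the height $\ell^2z$ is the normal component of the velocity. With $J[\sigma]=\sigma u[\sigma]$, the equations of motion are therefore
$$\partial_t\sigma+\operatorname{div}\big(J[\sigma]+\ell\sigma\mathcal G_1\big)=0,\qquad \ell^2\partial_tz+\frac P\sigma z=\beta[\sigma]+\ell\mathcal G_2 .$$
Both $\mathcal G_1$ and $\mathcal G_2$ are tame, and $\mathcal G_2$ includes the transport of $z$.

Let $J'$ be the linearization of $J$ at $\rho_t$. Take $\sigma^0=\rho$, and let $z^0$ solve the second equation with $\sigma=\rho$ and without $\mathcal G_2$. With the stated initial values, define
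$$\partial_t\sigma^{j+1}+\operatorname{div}\big(J[\sigma^j]+J'(\sigma^{j+1}-\sigma^j)+\ell\sigma^j\mathcal G_1^j\big)=0,$$
$$\ell^2\partial_tz^{j+1}+\frac P{\sigma^{j+1}}z^{j+1}=\beta[\sigma^{j+1}]+\ell\mathcal G_2^j ,$$
where $\mathcal G_1^j,\mathcal G_2^j$ are evaluated at $(\sigma^j,z^j)$.

The first equation is linear and parabolic, with fixed smooth coefficients. The second is solved by integration against $\ell^{-2}\exp(-\ell^{-2}\int_{t'}^tP/\sigma^{j+1})$. Each spatial derivative of this kernel has a bounded integral over $t'$. So in both equations the spatial norms of the solution are controlled by spatial norms of the source, uniformly in $\ell$ and $t\le T$.

The map $J-J'$ has Lipschitz constant $O(\ell)$ on densities within $O(\ell)$ of $\rho$. By induction, $\sigma^{j+1}-\sigma^j$ and $z^{j+1}-z^j$ are $O(\ell^{j+1})$ in every $C^k$. The $L$-th iterate has residuals $O(\ell^L)$. The first residual is the divergence of a field of this size, so a correction $O(\ell^L)$ of the foot point velocity transports $\sigma^L$ exactly. Let $\varphi_t$ be the flow of the corrected velocity. ∎

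In particular, the $\Phi_t$ are uniformly smooth and uniformly bi-Lipschitz.

### 3.3 Stability of the moving surface

In this section and the next, we dilate all lengths, including $h$, by $1/\ell$. Then $h\le\ell^{30d-1}\le\ell^L$. Write $\Sigma=\mathcal M/\ell$ and $S=\Phi_t(\mathcal M)/\ell$. Let $\nu$ be the dilated measure $\nu_t$, and write $P(v)$ for $P(\ell v)$. Formulas (5) and (7) now hold without the factor $1/\delta$, and
$$|\nabla P+P\mathbf H|\le C\ell .$$
By the cutoff convention, only points at distances $O(r_*/\ell)$ from each other matter. In this range $S$ and $\Sigma$ are graphs of small slope over $T_xS$, for each $x\in S$.

The symbol $\omega(r)$ denotes a bound $Ce^{-cr^d}$, with constants that may change from line to line. Put
$$K(x,y)=\frac{\omega(|x-y|)}{|x-y|}.$$
Since $d\ge2$, both $K$ and $K|x-y|^{-1/2}$ have bounded integrals against $\nu(dy)$. We use three further facts.

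**(G1)** Both surfaces have curvature $O(\ell)$, and $S$ is a slowly varying graph of height $O(\ell)$ over $\Sigma$. Hence, for $x,y\in S\cup\Sigma$,
$$|\Pi_x^\perp(y-x)|\le C\ell(1+|y-x|^2),\qquad|\Pi_y-\Pi_x|\le C\ell(1+|y-x|).$$

**(G2)** By (9) and $d\ge2$, we have $cr^d-C\le M_\nu(v,r)\le Cr^d$ and $\partial_rM_\nu\le Cr^{d-1}$. So displacing $v$, $w$ and the mass of $\nu$ by at most $s\le1$ changes $m_\nu(v,w)$ by at most $Cs(1+|v-w|)^{d-1}$.

**(G3)** If $|g|+|g'|\le Ce^{-m/2}$, the expansion in Lemma 1 gives
$$\int_\Sigma P\,g(m_\nu(v,x))\,dv=A(x)\int_0^\infty g+O(\ell)\qquad(x\in S).$$
Here $A(x)$ is $P/\sigma$ at the foot point of $x$, and it lies between positive constants.

Ranks are discontinuous, but integration over the stimulus smooths them. For distinct $x,y\in S$ put $\omega_{xy}(v)=\omega(\min\{|v-x|,|v-y|\})$. Call $(p,q)$ *close to* $(x,y)$ if
$$|p-x|\le1,\qquad|q-y|\le1,\qquad|(q-p)-(y-x)|\le|y-x|/10 .$$

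**Lemma 3.** *(a) If $(p,q)$ is close to $(x,y)$ and $|p'-p|+|q'-q|\le s\le1$, then*
$$\int_\Sigma\omega_{xy}\,|I(v;q',p')-I(v;q,p)|\,dv\le sK(x,y).$$
*The same holds with the last two arguments of $I$ interchanged.*

*(b) Let $G$ be Lipschitz, supported within the cutoff range, with $|G|+|\nabla G|\le\omega_{xy}$. On pairs close to $(x,y)$, the function $\Gamma(p,q)=\int_\Sigma G\,I(v;q,p)\,dv$ satisfies*
$$|\nabla\Gamma|\le K(x,y),\qquad|\nabla^2\Gamma|\le K(x,y)/|x-y|.$$
*For a unit normal $n$ of $S$ at $x$, we have $|\partial_p\Gamma(x,y)n|\le\ell K(x,y)$.*

*Proof.* Use graph coordinates $(a_1,\bar a)$ for $\Sigma$ over $T_xS$, with first axis along $\Pi_x(y-x)$. The $a_1$-derivative of $|v-p|^2-|v-q|^2$ is $2(q-p)\cdot\partial_1v\ge|x-y|$.

The indicators in (a) can differ only where $\big||v-p|-|v-q|\big|\le s$. There $|v-x|$ and $|v-y|$ agree up to a constant, and both are at least $|x-y|/2-C$. Inside $B(x,r)$ this set has thickness at most $Cs(1+r)/|x-y|$ in the direction $a_1$. Summing over unit shells proves (a).

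In (b) the region of integration is $a_1>\psi(\bar a,p,q)$. Implicit differentiation gives
$$\partial_p\psi=\frac{v-p}{(q-p)\cdot\partial_1v},\qquad\partial_q\psi=-\frac{v-q}{(q-p)\cdot\partial_1v}.$$
So the derivatives of $\psi$ in $(p,q)$ of order $k=1,2$ are bounded by $C(1+|v-x|)^k|x-y|^{-k}$. The gradient of $\Gamma$ is the integral over $\bar a$ of $-G\,\nabla\psi$ times the area element, evaluated at $a_1=\psi$. This gives the first bound, and one more differentiation gives the second. The last bound follows because $(v-x)\cdot n=O(\ell(1+|v-x|^2))$ by (G1). ∎

Put $\chi=\ell^{12}$. Call a displacement field $X$ on $S$ *admissible* if
$$|X|\le\chi,\qquad|X(x)-X(y)|\le\ell|x-y|+Ch .$$
Write $y'=y+X(y)$ and $\mu=(\mathrm{id}+X)_\#\nu$. This measure may be discrete. The next lemma says that its velocity field is nearly affine down to the scale $h$.

**Lemma 4.** *There are bounded matrices $B(x)$, depending only on $\nu$ and $x\in S$, with the following property. If $X$ is admissible, $w=x+X(x)$, $h\le s\le\chi^{2/3}$ and $|\tilde w-w|\le s$, then*
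$$V[\mu](\tilde w)-V[\mu](w)=B(x)(\tilde w-w)+O(\ell^4s).\tag{12}$$
*The same holds for $V_1$, with other matrices. With $\xi^\perp=\Pi_x^\perp\xi$,*
$$\xi\cdot B(x)\xi\le-\alpha A(x)|\xi^\perp|^2+C\ell|\xi||\xi^\perp|+C\ell^2|\xi|^2\le C'\ell^2|\xi|^2.\tag{13}$$

*Proof.* Put $D_y(v)=I(v;y',\tilde w)-I(v;y',w)$. If $|x-y|\ge C'h$, then $(w,y')$ is close to $(x,y)$, and Lemma 3(a) gives
$$\int\omega_{xy}|D_y|\,dv\le sK(x,y).\tag{14}$$
For the other $y$ this is trivial, since $h\le s$. For $G$ as in Lemma 3(b), we also have
$$\int GD_y\,dv=\partial_p\Gamma(x,y)(\tilde w-w)+O\Big(sK(x,y)\min\Big\{1,\frac{\chi^{2/3}}{|x-y|}\Big\}\Big).\tag{15}$$
This follows from Taylor's formula if $|x-y|\ge C'\chi^{2/3}$, and from (14) otherwise. As $\min\{1,r\}\le\sqrt r$, the error has $\nu(dy)$-integral $O(\chi^{1/3}s)=O(\ell^4s)$. Both statements also hold with the last two arguments of $I$ interchanged, with the opposite sign in the main term.

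The left side of (12) is $T_1+T_2+T_3$, where
$$T_1=-(\tilde w-w)\int P\Big[e^{-m_\mu(v,\tilde w)}+\int\gamma(m_\mu(v,y'))I(v;\tilde w,y')\,\nu(dy)\Big]dv,$$
$$T_2=\int P\,(v-w)\big(e^{-m_\mu(v,\tilde w)}-e^{-m_\mu(v,w)}\big)dv,$$
$$T_3=\iint P\,\gamma(m_\mu(v,y'))(y'-w)\big[I(v;\tilde w,y')-I(v;w,y')\big]dv\,\nu(dy).$$

In the integral in $T_1$, replace $(\mu,\tilde w,y')$ by $(\nu,x,y)$. By (G2) and Lemma 3(a), this changes the integral by $O(\chi^{2/3})$. The bracket becomes $e^{-m}+f(m)$ at $m=m_\nu(v,x)$. By (2) and (G3), the new integral is $\alpha A(x)+O(\ell)$.

In $T_2$, use the mean value theorem and $m_\mu(v,\tilde w)-m_\mu(v,w)=\int D_y\,\nu(dy)$. By (G2), the factor multiplying this difference is
$$G(v)=-P(v)(v-x)e^{-m_\nu(v,x)}$$
up to $\chi^{2/3}\omega(|v-x|)$. In $T_3$, likewise replace the factor before the bracket by $G(v)=P(v)\gamma(m_\nu(v,y))(y-x)$. By (14) these replacements cost $O(\chi^{2/3}s)$. Both functions $G$ are Lipschitz by (G2), and the factor $|y-x|$ is absorbed in $K$. Now (15) proves (12). Keeping only $T_2$ and the first part of $T_1$ proves the statement for $V_1$.

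The matrix $B(x)$ is $-(\alpha A(x)+O(\ell))$ times the identity, plus integrals of the matrices $\pm\partial_p\Gamma(x,y)$. By Lemma 3(b), $Bn=-\alpha An+O(\ell)$ for unit normals $n$.

By Lemma 1, the restriction of $V[\nu]$ to $S$ has Lipschitz constant $O(\ell^2)$, up to a negligible term. Apply (12) with $X=0$ to chords of $S$ of length $\chi$. This gives $|Be|\le C\ell^2$ for unit tangent vectors $e$. The first inequality of (13) follows. The second is Young's inequality, using $\alpha>0$ in case (A). ∎

Below, $\|\cdot\|$ is the norm of $L^2(\nu)$.

**Lemma 5.** *Let $X$ be admissible, and suppose that $\mu$ consists of $N$ point masses $1/\lambda$. Then*
$$\int X\cdot\big(V[\mu](x+X)-V[\nu](x)\big)\,d\nu\le C\ell^2\|X\|^2+Ch\ell^{-d}.$$

*Proof.* First we justify (7) for $\mu$. By admissibility and the transversality in Lemma 3, two weights more than $C'h$ apart tie only on a null set of stimuli within the cutoff range. So for almost every $v$, each group of tied weights has mass $O(h^d)$. Distance functions that agree on a set have the same tangential gradient almost everywhere on it. Hence the tangential part of (6) holds up to $h^d\omega(|v-w|)$. The potential in (6) differs from $\Psi_\mu$ by a Riemann sum error of the same size, since $1/\lambda\le Ch^d$. Thus (7) holds up to $O(h)$.

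We omit terms $O(h\ell^{-d})$ from now on. Put $E_k=V_k[\mu]-V_k[\nu]$. By (12) with $\tilde w=x$, the integral to be estimated is
$$\int X\cdot BX\,d\nu+\sum_{k=1}^3\int X\cdot E_k(x)\,d\nu+O(\ell^4\|X\|^2).\tag{16}$$

*The NG term.* Put $\Delta=M_\mu-M_\nu$ and $b(v,r)=\int_0^1e^{-M_\nu-\theta\Delta}d\theta\le\omega(r)$. The field $E_1$ is the gradient of
$$U(w)=-\int P(v)\int_{r>|v-w|}b\,\Delta\,r\,dr\,dv .$$
Therefore
$$\int\!\!\int_0^1X\cdot E_1(x+\theta X)\,d\theta\,d\nu=\int U\,d(\mu-\nu)=-\mathcal D,\qquad\mathcal D=\iint P\,b\,\Delta^2r\,dr\,dv\ge0 .$$
Lemma 4 for $V_1$, applied both to $\mu$ and to $\nu$, gives $E_1(x+\theta X)=E_1(x)+O(\ell^4(|X|+h))$. Hence
$$\int X\cdot E_1\,d\nu\le-\mathcal D+C\ell^4\|X\|^2 .\tag{17}$$

*The integrated relaxing term.* We have $|f(M_\mu)-f(M_\nu)|\le C(1+r^d)\,b|\Delta|$. By the inequalities of Young and Cauchy–Schwarz,
$$\int X\cdot E_2\,d\nu\le C\ell\iint(1+r^d)\,b|\Delta|\Big(\int_{B(v,r)}|X|\,d\nu\Big)r\,dr\,dv\le\tfrac12\mathcal D+C\ell^2\|X\|^2.\tag{18}$$

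*The normal relaxing term.* This vanishes in case (B). In case (A) put $Z_v=\Pi_v^\perp X$. Then $\int X\cdot E_3\,d\nu=F_1+F_2$, where
$$F_1=\int P\iint\gamma(m_\nu(v,y))\,I(v;x,y)\,Z_v(x)\cdot Z_v(y)\,\nu(dx)\nu(dy)\,dv,$$
$$F_2=\int P\iint Z_v(x)\cdot(y'-x)\big[\gamma(m_\mu(v,y'))I(v;x,y')-\gamma(m_\nu(v,y))I(v;x,y)\big]\nu(dx)\nu(dy)\,dv.$$
By (G1),
$$|Z_v(x)|\le|X^\perp(x)|+C\ell(1+|v-x|)|X(x)|.\tag{19}$$

The bracket in $F_2$ vanishes unless $|v-x|\le|v-y|+1$. In that region $|\Pi_v^\perp(y'-x)|\le C\ell(1+|v-y|)^2$, and the absolute value of the bracket is at most
$$\omega(|x-y|)\,\omega(|v-y|)\Big(|I(v;x,y')-I(v;x,y)|+\int|I(v;q',y')-I(v;q,y)|\,\nu(dq)\Big),$$
where $q'=q+X(q)$. Polynomial factors are absorbed in $\omega$. By Lemma 3(a), the $v$-integral of this expression is at most
$$K(x,y)|X(y)|+\omega(|x-y|)\int K(y,q)\big(|X(y)|+|X(q)|\big)\nu(dq).$$
The kernels $K$ and $\omega$ are symmetric with bounded integrals, so they define bounded operators on $L^2(\nu)$. Thus
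$$|F_2|\le C\ell\,(\|X^\perp\|+\ell\|X\|)\,\|X\|.\tag{20}$$

For $F_1$, fix $v$. The map $x\mapsto m_\nu(v,x)$ sends $\nu$ to Lebesgue measure. With $Y(m)=\int_{m_\nu(v,x)<m}Z_v\,d\nu$, the inner double integral is
$$\int\gamma\,Y\cdot Y'\,dm=\tfrac12\int f''|Y|^2dm .$$
Moreover $|Y(m)|^2\le m\int_{m_\nu(v,x)<m}|Z_v|^2d\nu$. So the inner integral is at most $\int g(m_\nu(v,x))|Z_v(x)|^2\nu(dx)$, where
$$g(m)=\tfrac12\int_m^\infty r\,f''(r)_+\,dr .$$
Now $f''(m)=\alpha(m-m_0)e^{-m}$, with $m_0=2+1/\alpha\ge5/2$. Consequently
$$\int_0^\infty g=\frac\alpha2e^{-m_0}(6+4m_0+m_0^2)\le\frac\alpha2e^{-5/2}\cdot22.25<0.92\,\alpha .$$
By (G3) and (19),
$$F_1\le0.92\,\alpha\int A|X^\perp|^2d\nu+C\ell\|X\|\|X^\perp\|+C\ell^2\|X\|^2.\tag{21}$$

Insert (17), (18), (20), (21) and the first inequality of (13) into (16). The result is at most
$$-0.08\,\alpha\int A|X^\perp|^2d\nu+C\ell\|X\|\|X^\perp\|+C\ell^2\|X\|^2 .$$
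Young's inequality finishes the proof. ∎

### 3.4 The online algorithm

*Proof of Theorem 1.* Regard the weights as piecewise constant in $t$, with jumps at the times $t_n$. Let $\mu_t$ have mass $1/\lambda$ at each weight, and put
$$\hat w_i(t)=w_i(0)+\ell^{-2}\int_0^tV[\mu_{t'}](w_i(t'))\,dt' .$$

*Fluctuations.* In this paragraph we use the original units. Stop the process if a weight leaves the unit neighborhood of $\mathcal M$. Until then each step is bounded by $C\epsilon_n/\delta$, and $w_i-\hat w_i$ is a martingale at the times $t_n$. Up to time $T$ we have $\sum\epsilon_n^2\le CN^{-2}\ell^{-d-2}$. By Azuma's maximal inequality, $|w_i-\hat w_i|\le\ell^5h$ for all $i$ and $t\le T$, except with probability
$$CN\exp(-cN^2h^2\ell^{3d+12})\le Ce^{-c'\sqrt N}.$$
The last bound uses $\ell^{3d+12}\ge\delta^{30}\ge h\ge cN^{-1/2}$. A single step is much smaller than $\ell^5h$, so the times between the $t_n$ are covered too. We work on this event and return to dilated units.

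*Continuity argument.* Let $y_i(t)=\Phi_t(x_i)/\ell$ and $X_i=\hat w_i-y_i$, so that $X_i(0)=0$. Consider the maximal time interval in $[0,T]$ on which
$$|X_i|\le\chi/2,\qquad|X_i-X_j|\le\ell\,(|y_i-y_j|+h)\qquad\text{for all }i,j.\tag{22}$$
The process is not stopped on this interval. Transporting the initial partition divides $S$ into sets $S_i$ of $\nu$-mass $1/\lambda$, with $S_i$ within $Ch$ of $y_i$. Define $X(x)=w_i-x$ on $S_i$. Then $X=X_i+O(h)$ on $S_i$, the field $X$ is admissible, and $\mu_t=(\mathrm{id}+X)_\#\nu$.

Let $\mathcal E=\lambda^{-1}\sum|X_i|^2$. The fields $V$ are bounded at the points concerned, and $h\le\ell^L$. So (11) and Lemma 5 give
$$\mathcal E'\le C\mathcal E+C\ell^{L-d-2},\qquad\text{hence}\qquad\mathcal E\le C\ell^{13(d+2)}.$$
Suppose that $|X_i|=r\ge C'h$. By (22), every neuron with $|y_j-y_i|\le r$ has $|X_j|\ge r/2$. These neurons have total mass at least $cr^d$, so $r^{d+2}\le C\mathcal E$. Therefore
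$$\max_i|X_i|\le C\ell^{13}.\tag{23}$$

For a pair $i,j$ put $s=C'(|y_i(0)-y_j(0)|+h)$, with $C'$ large. This is comparable to $|y_i(t)-y_j(t)|+h$. If $s>\chi^{2/3}$, then $|X_i-X_j|\le\chi\le\ell^4s$. Otherwise apply (12) at $x=y_i$: for $\mu_t$ with $\tilde w=w_i$ and $\tilde w=w_j$, and for $\nu$ with $\tilde w=y_j$. Together with (11) and the fluctuation bound, this gives
$$\ell^2\frac d{dt}(X_j-X_i)=B(y_i)(X_j-X_i)+O(\ell^4s).$$
By (13) and Gronwall's inequality, in both cases
$$|X_i-X_j|\le C\ell^2(|y_i-y_j|+h).\tag{24}$$

For small $\ell$, (23) and (24) improve strictly on (22). They therefore hold on all of $[0,T]$. In the original units they read
$$|w_i-\Phi_t(x_i)|\le C\ell^{14},\qquad\big|(w_j-w_i)-(\Phi_t(x_j)-\Phi_t(x_i))\big|\le C\ell^2(|x_j-x_i|+h).\tag{25}$$
Finally, $\Phi_t$ is within $C\ell^2$ of $\varphi_t$, and $\varphi_t$ is within $C\ell$ of the flow of $u[\rho_t]$. Transporting the initial partition by the latter flow proves the theorem. ∎

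*Proof of the Corollary.* We use the following result of [14]. Let $P$ be a smooth positive density on a closed connected manifold of dimension $d\ge2$. With probability tending to one, some map sends $P$ to the empirical distribution of $N$ independent samples and moves no point farther than $C(\ln N)^{3/4}N^{-1/d}$. So the hypotheses of Theorem 1 hold for large $N$, with $\rho_0=P$ and $\delta=(\ln N)^{-2}$.

By (25) the weights represent $\sigma_t=\rho_t+O(\ell)$ with accuracy $O(\ell^2)$. By the maximum principle, $\rho_t$ lies between positive constants independent of $t$. For large $N$ we thus have $c_2\ell^2\le r_n^2\le C_2\ell^2$, with $c_2,C_2$ independent of $T$. Take $T=\Theta/c_2+1$. Training then stops at a time between $\Theta/C_2$ and $T$, and Theorem 1 together with (4) gives the claim. ∎

### 3.5 Discussion and comparison with the winner relaxing NG

The RRNG differs from the rule of [1] in two ways. First, every neuron relaxes. This is what makes the added term the gradient (6). Along the manifold its mean is then of lower order, and the dissipation $\mathcal D$ of the ordinary NG controls it.

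Second, the profile $\gamma$ is chosen to cancel the dimension. For a general continuous, exponentially decaying profile $f$, the terms in (10) balance at the exponent
$$\frac{\int_0^\infty m^{2/d}\,(e^{-m}+f(m))\,dm}{\int_0^\infty m^{2/d}\,me^{-m}\,dm}.$$
If this equals $\alpha$ for every $d$, the analytic function $s\mapsto\int m^s(e^{-m}+f-\alpha me^{-m})\,dm$ has zeros accumulating at $s=0$. It then vanishes identically. So (2) is the only such choice.

The restriction $\alpha\le2$ is used only in (21), to prevent the sheet of weights from buckling away from the manifold. We do not claim that it is sharp.

For $\alpha=d/(d+2)$, equation (3) is the weighted ultrafast diffusion known from quantization [15,16]. Deterministic particle approximations of diffusion with a fixed smoothing kernel are studied in [17,18]. Our comparison of particles with a smooth solution is in the spirit of the modulated energy method [19]. The additional difficulties here are the discontinuous ranks, the motion off the manifold, and the need for estimates at the scale of neighboring neurons.

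## 4 Entropy of the trained map

Magnification one does not by itself give equal winning probabilities. Independent samples from $P$ have the right density, but their cell probabilities fluctuate by a relative amount of order one [20]. The second estimate in (25) lets us control single cells, because it shows that the RRNG deforms a grid locally into a lattice.

**Theorem 2.** *In case (B), let the initial weights be the cubic grid of mesh $N^{-1/d}$, with $\rho_0=1$ and $h=\frac12\sqrt d\,N^{-1/d}$. Under the hypotheses of Theorem 1, and with the same probability, at every step with $t=t_n\le T$,*
$$\max_i\Big|Np_i-\frac{P(w_i)}{\rho_t(w_i)}\Big|\le C\ell .$$
*In particular, for $\alpha=1$,*
$$\max_i|Np_i-1|\le\eta,\qquad H\ge\ln N-\eta^2,\qquad\text{where }\eta=C_0'e^{-c_0t}+C\ell$$
*and $C_0'$ does not depend on $T$.*

*Proof.* Fix $i$ and put $\Lambda=D\Phi_t(x_i)$. This matrix ranges over a compact set of invertible matrices, and $\det\Lambda=1/\sigma_t(\Phi_t(x_i))$. The Voronoi cell of the lattice $\Lambda\mathbb Z^d$ is
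$$\mathcal C=\{a:\ 2a\cdot\Lambda k\le|\Lambda k|^2\ \text{ for all }k\in\mathbb Z^d\}.$$
It has volume $\det\Lambda$. It is determined by the constraints with $|k|\le k_0$, for a uniform constant $k_0$.

For $x_j=x_i+N^{-1/d}k$ with $|k|\le k_0$, estimate (25) and the smoothness of $\Phi_t$ give
$$N^{1/d}(w_j-w_i)=\Lambda k+O(\ell^2).$$
These neighbors cut out a cell that lies between the two sets $w_i+(1\pm C\ell^2)N^{-1/d}\mathcal C$. For the other neurons, (25) gives $|w_j-w_i|\ge c|x_j-x_i|$. If $k_0$ is large enough, their bisectors miss this cell. Therefore
$$Np_i=P(w_i)\det\Lambda+O(\ell^2)=P(w_i)/\rho_t(w_i)+O(\ell).$$

For $\alpha=1$ we have $Q=P$, and (4) and the lower bound on $\rho_t$ give $|Np_i-1|\le\eta$. Finally, $\ln x\le x-1$ yields
$$\ln N-H=\sum_ip_i\ln(Np_i)\le\frac1N\sum_i(Np_i-1)^2\le\eta^2 .\qquad∎$$

With $\lambda=N/(\ln N)^2$, the error $\eta$ is made arbitrarily small by choosing first $t$ and then $N$ large.

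## 5 Conclusions

Extending the relaxing term to all ranks gives a neural gas whose only control parameter is the desired exponent. For smooth positive densities on closed connected manifolds of dimension at least two, it approximates every exponent in $(0,2]$ without knowledge of the density, the dimension or the manifold. On flat tori, from a grid, it also makes the nearest neighbor code nearly equiprobable. With the parameters of the Corollary, a fixed accuracy needs $O(N^2(\ln N)^4)$ stimuli.

The results concern very large networks with wide neighborhoods and finite training time, and the constants are far from practical. They do not cover the fixed small $\lambda$ used in the simulations of [1], nor manifolds with boundary. Equiprobability on curved manifolds, or from a random initialization, remains open.
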